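\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{A Short Proof of Convergence for Dynamic String-Averaging
Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Zaslavski proved that dynamic string-averaging projection (DSAP)
methods converge in norm, with an explicit iteration bound, for every boundedly
regular convex feasibility problem in Hilbert space. We give a short
self-contained proof with the same hypotheses and the same bound. It counts the
progress made by only one projection per iteration: a string that reaches a
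distant set must contain a long move, and that move alone gives the required
descent. Bounded perturbation resilience follows directly from the same
estimate.
\end{abstract}

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25

\section{Introduction}

Given closed convex subsets $C_{1},\dots,C_{m}$ of a real Hilbert space $H$ with
\begin{equation}
C:=\bigcap_{i=1}^{m}C_{i}\neq\emptyset,
\end{equation}
the \textit{convex feasibility problem} asks for a point of $C$. A
\textit{string-averaging projection method} \cite{ceh01} sends the current
iterate through several strings of projections onto the sets $C_{i}$ and
averages the results. In the \textit{dynamic} version (DSAP), due to Censor and
Zaslavski, the strings and the weights may change at every iteration. Their main
theorem \cite[Theorem 7]{cz13} gives norm convergence under bounded regularity,
and a number of iterations after which a prescribed accuracy is guaranteed. Norm
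convergence has since been extended to more general operators and controls; see
\cite{bc26,crz18,rz16}.

The proof in \cite{cz13} accounts for every projection. One lemma adds up the
squared displacements along a string, which defines an auxiliary function, and a
second adds these functions over all strings. An iteration is then found at
which the double sum is small, and the sum is taken apart again to bound the
distances to the sets $C_{i}$. The simplest later route that we know combines an
inequality of Bargetz, Reich and Zalas \cite[Lemma 8(iii)]{brz18} with a general
theorem on Fej\'{e}r monotone sequences, such as \cite[Theorem 4.1]{kln19}. That
inequality is proved by forming the same double sum, from a cited result on
products of operators, and estimating it by the Cauchy--Schwarz inequality.

Here we argue in the opposite direction. We begin with a set that is far from
the iterate, choose a string that visits it, and choose one long move of that
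string. Of all the other projections we need only know that they do not increase
the distance to a point of $C$. This removes the summed inequality for products
of projections, the auxiliary function, the double sum and the step that
recovers distances from it. Nonexpansiveness is not needed either. The only fact
about projections that we take for granted is their existence and uniqueness.

The contribution is this shortcut, and the ingredients are known. Passing from
descent to convergence by way of bounded regularity is the classical Fej\'{e}r
argument \cite{bb96,kln19}. It is used in \cite{cz13}, as are the convexity of
the squared norm and the triangle inequality along a string. To our
recollection, the length of the longest move also serves as a residual in
Zaslavski's study of computational errors \cite{z16}, and we claim no priority
for considering it.

Section \ref{sect:method} describes the method, Section \ref{sect:conv} proves
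the main theorem, and Section \ref{sect:pert} treats perturbations.

\section{The string-averaging projection method with variable strings and
weights\label{sect:method}}

We write $d(x,E)$ for the distance from $x$ to a set $E$, and $B(x,r)$ for the
closed ball with center $x$ and radius $r\geq0$. If $D\subseteq H$ is nonempty,
closed and convex, then $P_{D}(y)$ is the point of $D$ nearest to $y$. We
abbreviate $P_{C_{i}}$ to $P_{i}$. The following inequality is classical.

\begin{proposition}
\label{prop:proj}For all $y\in H$ and $z\in D$,
\begin{equation}
\|P_{D}(y)-z\|^{2}\leq\|y-z\|^{2}-\|y-P_{D}(y)\|^{2}. \label{eq:proj}
\end{equation}
\end{proposition}

\begin{proof}
Let $u=P_{D}(y)$. The segment from $u$ to $z$ lies in $D$, so
$\lambda\mapsto\|y-u+\lambda(u-z)\|^{2}$ attains its minimum over $[0,1]$ at $0$.
Its derivative there, $2\langle y-u,u-z\rangle$, is therefore nonnegative. This
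number equals $\|y-z\|^{2}-\|y-u\|^{2}-\|u-z\|^{2}$.
\end{proof}

A \textit{string} of length $p\geq1$ is a vector $t=(t_{1},\dots,t_{p})$ with
entries in $\{1,\dots,m\}$, and its operator is
$P[t]:=P_{t_{p}}\cdots P_{t_{1}}$. Thus $P[t](x)$ is reached from $x$ by $p$
successive \textit{moves}. Each move takes a point $y$ to a point $P_{j}(y)$ and
has length $\|y-P_{j}(y)\|$.

Fix $\Delta\in(0,1/m)$ and an integer $\bar{q}\geq m$. As in \cite{cz13},
$\mathcal{M}_{\ast}$ consists of the pairs $(\Omega,w)$ such that

\begin{itemize}
\item $\Omega$ is a finite set of strings, each of length at most $\bar{q}$;
\item $\Omega$ is \textit{fit}, that is, each of $1,\dots,m$ occurs in one of its
strings;
\item $w:\Omega\rightarrow[\Delta,1]$ satisfies $\sum_{t\in\Omega}w(t)=1$.
\end{itemize}

\noindent For such a pair put
\begin{equation}
P_{\Omega,w}(x):=\sum_{t\in\Omega}w(t)P[t](x).
\end{equation}
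The hypothesis on the sets is bounded regularity \cite[Definition 5.1]{bb96}.

\begin{condition}
\label{cond:reg}For all $\varepsilon,R>0$ there is a $\delta>0$ such that
$\|x\|\leq R$ and $\max_{i}d(x,C_{i})\leq\delta$ together imply
$d(x,C)\leq\varepsilon$.
\end{condition}

\begin{algorithm}
\label{alg:dsap}\textbf{The DSAP method of \cite{cz13}}

\textbf{Initialization}: take any $x^{0}\in H$.

\textbf{Iterative step}: for $k\geq0$, choose any
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast}$ and set
\begin{equation}
x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k}).
\end{equation}
\end{algorithm}

\section{Convergence analysis\label{sect:conv}}

We prove \cite[Theorem 7]{cz13} with its original constants.

\begin{theorem}
\label{thm:main}Assume Condition \ref{cond:reg}. Let the positive numbers
$M_{0},M,\varepsilon,\delta,\gamma$ and the natural number $k_{0}$ satisfy:

(i) $C\cap B(0,M_{0})\neq\emptyset$;

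(ii) $d(x,C)\leq\varepsilon/4$ whenever $\|x\|\leq2M_{0}+M$ and
$\max_{i}d(x,C_{i})\leq\delta$;

(iii) $\bar{q}\gamma^{1/2}\leq\delta$;

(iv) $k_{0}>(\gamma\Delta)^{-1}(M+M_{0})^{2}$.

\noindent Then every sequence $\{x^{k}\}_{k=0}^{\infty}$ produced by Algorithm
\ref{alg:dsap} with $\|x^{0}\|\leq M$ converges in norm to some $x^{\ast}\in C$,
and
\begin{equation}
\|x^{k}-x^{\ast}\|\leq\varepsilon\quad\text{for all }k\geq k_{0}.
\end{equation}
\end{theorem}

The proof needs one lemma.

\begin{lemma}
\label{lem:move}Let $z\in C$ and $f(u):=\|u-z\|^{2}$. For all
$(\Omega,w)\in\mathcal{M}_{\ast}$, $x\in H$ and $i\in\{1,\dots,m\}$,
\begin{equation}
f(P_{\Omega,w}(x))\leq f(x)-\Delta\bigl(d(x,C_{i})/\bar{q}\bigr)^{2}.
\label{eq:descent}
\end{equation}
\end{lemma}

\begin{proof}
Choose a string $\tau\in\Omega$ that contains $i$. Started at $x$, it reaches
$C_{i}$ in at most $\bar{q}$ moves, so by the triangle inequality one of its
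moves has length at least $s:=d(x,C_{i})/\bar{q}$. By (\ref{eq:proj}), this move
lowers $f$ by at least $s^{2}$, and no move of any string raises $f$. Hence
$f(P[\tau](x))\leq f(x)-s^{2}$, and $f(P[t](x))\leq f(x)$ for all $t\in\Omega$.
Since $f$ is convex and $w(\tau)\geq\Delta$,
\[
f(P_{\Omega,w}(x))\leq\sum_{t\in\Omega}w(t)f(P[t](x))\leq f(x)-\Delta s^{2},
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:move}, a ball centered in $C$ that contains one iterate
contains all later ones. Fix $z\in C\cap B(0,M_{0})$ and let $f$ be as in the
lemma. Then all iterates lie in $B(z,M+M_{0})\subseteq B(0,2M_{0}+M)$.

If $d(x^{k},C)>\varepsilon/4$, then (ii) and (iii) give an $i$ with
$d(x^{k},C_{i})>\bar{q}\gamma^{1/2}$, and the lemma gives
$f(x^{k+1})\leq f(x^{k})-\Delta\gamma$. This cannot happen for all of
$k=0,\dots,k_{0}-1$, because $f\geq0$ and
$f(x^{0})\leq(M+M_{0})^{2}<k_{0}\Delta\gamma$ by (iv). So
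$d(x^{\ell},C)\leq\varepsilon/4$ for some $\ell<k_{0}$, and therefore
\begin{equation}
x^{k}\in B\bigl(P_{C}(x^{\ell}),\varepsilon/4\bigr)\quad\text{for all }k\geq k_{0}.
\label{eq:trap}
\end{equation}

By Condition \ref{cond:reg}, every $\varepsilon>0$ admits numbers
$\delta,\gamma,k_{0}$ that satisfy (ii)--(iv). The sequence thus has tails in
arbitrarily small balls centered in $C$. Hence it is a Cauchy sequence, and its
limit $x^{\ast}$ belongs to the closed set $C$. For the given $\varepsilon$, the
ball in (\ref{eq:trap}) also contains $x^{\ast}$, so
$\|x^{k}-x^{\ast}\|\leq\varepsilon/2$ for all $k\geq k_{0}$.
\end{proof}

Summing over all moves, as in \cite[Lemma 8(iii)]{brz18}, gives
(\ref{eq:descent}) with the coefficient $\Delta/(2\bar{q})$ in place of
$\Delta/\bar{q}^{2}$. That is better when $\bar{q}>2$, but Theorem
\ref{thm:main} does not require it: assumptions (iii) and (iv) ask for exactly
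the descent that one move supplies.

\section{Perturbation resilience of dynamic string-averaging\label{sect:pert}}

\textit{Bounded perturbation resilience} \cite{cdh10} means that convergence to a
solution persists when the $k$th iterate is displaced by $\beta_{k}v^{k}$ before
the next step, where the $\beta_{k}\geq0$ are summable and the $v^{k}$ are
bounded. For DSAP this is \cite[Theorem 12]{cz13}, deduced there with the help
of a stability theorem for infinite products of nonexpansive mappings
\cite{brz08}. Lemma \ref{lem:move} yields it without that theorem, by the
standard quasi-Fej\'{e}r argument \cite{c01}, which we write out.

\begin{theorem}
\label{thm:pert}Assume Condition \ref{cond:reg}. Let $\beta_{k}\geq0$ with
$\sum_{k}\beta_{k}<\infty$, let $\{v^{k}\}\subset H$ be bounded, and let
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast}$ for $k\geq0$. For every $x^{0}\in H$,
the sequence defined by
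\begin{equation}
x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k}+\beta_{k}v^{k})
\end{equation}
converges in norm to a point of $C$.
\end{theorem}

\begin{proof}
Put $y^{k}:=x^{k}+\beta_{k}v^{k}$ and $r_{k}:=\sum_{j\geq k}\beta_{j}\|v^{j}\|$,
so that $r_{k}\rightarrow0$. For every $z\in C$, Lemma \ref{lem:move} and the
triangle inequality give
\[
\|x^{k+1}-z\|\leq\|y^{k}-z\|\leq\|x^{k}-z\|+r_{k}-r_{k+1}.
\]
Hence $\|x^{k}-z\|+r_{k}$ is nonincreasing, and $\|x^{k}-z\|$ and $\|y^{k}-z\|$
have a common finite limit. By the lemma again, for every $i$,
\[
\Delta\bigl(d(y^{k},C_{i})/\bar{q}\bigr)^{2}\leq\|y^{k}-z\|^{2}-\|x^{k+1}-z\|^{2}
\rightarrow0.
\]
As $\{y^{k}\}$ is bounded, Condition \ref{cond:reg} gives
$d(y^{k},C)\rightarrow0$, and so $d(x^{k},C)\rightarrow0$. The monotonicity
above, applied with $z=P_{C}(x^{\ell})$, shows that
\[
x^{k}\in B\bigl(P_{C}(x^{\ell}),\,d(x^{\ell},C)+r_{\ell}\bigr)
\quad\text{for all }k\geq\ell.
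\]
These balls are centered in $C$ and their radii tend to $0$. So $\{x^{k}\}$ is a
Cauchy sequence with limit in $C$.
\end{proof}

\end{document}
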